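# Simplest adequate fits via taut string trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider independent observations $Y_1,\dots,Y_n$ at ordered design points. A regression function is called adequate if its residuals, or their signs, have a small sum on each of the $n(n+1)/2$ index intervals. The taut string with local squeezing is a heuristic for finding an adequate function with the fewest local extremes. We give algorithms for this optimization problem itself. For quantiles, an exact minimizer is found in polynomial time. For means, and for any differentiable convex loss, the minimum is attained or undercut in time polynomial in $n$ and $1/\varepsilon$ if the bounds may be exceeded by a factor $1+\varepsilon$. Under Gaussian noise this yields a certified exact minimizer in polynomial time with high probability, whatever the regression function. The results extend to the number of jumps and, for means, to the number of inflection points. For jumps and means, the exact problem is NP-hard in the worst case. The key fact is that the only intervals which matter are segments of taut strings through the cumulated residuals, and that these segments form a tree which can be recognized by local comparisons. This also gives the exact coverage probability of the multiresolution sign criterion in polynomial time.

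## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent observations at design points $x_1<\dots<x_n$, and identify a candidate regression function with the vector $\boldsymbol f=(f(x_i))_{i=1}^n$. As in Dümbgen and Kovac (2009), the misfit at $x_i$ is measured by a convex function $R_i:\mathbb R\to\mathbb R$ depending on the data. We call $\boldsymbol u\in\mathbb R^n$ a *score vector* of $\boldsymbol f$ if $u_i\in\{R_i'(f_i-),R_i'(f_i+)\}$ for all $i$. A vector $\boldsymbol u$ is *admissible* if it satisfies the multiresolution criterion

$$\underline\eta(k-j)\ \le\ \sum_{i=j+1}^k u_i\ \le\ \overline\eta(k-j)\qquad\text{for all }0\le j<k\le n, \tag{1}$$

and $\boldsymbol f$ is *adequate* if it has an admissible score vector. The bounds are chosen so that the true function is adequate with high probability. Davies and Kovac (2001) proposed to report the simplest adequate function, which leads to the following problem.

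**(P)** Find an adequate vector with the smallest possible number of local extremes.

**Example I (means).** For $R_i(z)=(z-Y_i)^2/2$ the scores are $u_i=f_i-Y_i$. With $\overline\eta(\ell)=-\underline\eta(\ell)$ proportional to $\sqrt\ell$, this is the original form of (P).

**Example II (quantiles).** For the $\beta$-quantile loss, $R_i'(z+)=1\{Y_i\le z\}-\beta$ and $R_i'(z-)=1\{Y_i<z\}-\beta$. The score is $1-\beta$ if $f_i>Y_i$ and $-\beta$ if $f_i<Y_i$. If $f_i=Y_i$, either value may be chosen, but the choice applies to all intervals at once.

The standard approach to (P) is local squeezing (Davies and Kovac, 2001; Kovac, 2007), which Dümbgen and Kovac (2009) extended to general $R_i$. One narrows a tube until the corresponding taut string fit is adequate. By Theorem 3.2 of the latter paper, for smooth losses the fit has the fewest local extremes among vectors whose cumulated scores stay in that tube. But adequate vectors need not stay in the tube, so this does not solve (P). Davies and Kovac (2004) note the lack of an exact algorithm for the analogous spectral problem. Davies, Kovac and Meise (2009) develop the statistical theory of exact minimizers, and point out that minimizing total variation subject to (1) does not always produce one.

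The situation is similar for the number of jumps. Boysen et al. (2009) use (1) to select a penalty parameter. Davies, Höhenrieder and Krämer (2012) and Frick, Munk and Sieling (2014) obtain exact dynamic programs by testing only those intervals on which the fit is constant. We know of no earlier polynomial algorithm for either objective under the full criterion. The obstacle is that the objective is nonconvex while (1) couples every pair of positions.

Our main goal is to remove this obstacle. We apply taut strings to the unknown scores instead of the data, and use all tube radii simultaneously. The segments of these strings form a binary tree, and (1) holds if it holds on the nodes of that tree. Although the tree depends on the unknown scores, it is characterized by comparisons between parents and children. Hence dynamic programming can search over fits and trees together.

Section 2 introduces the tree. Section 3 derives a general algorithm and solves (P) exactly for quantiles. Section 4 treats means and other differentiable losses. Section 5 concerns the calibration of the bounds and the limits of our results. The proofs are collected in Section 6.

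## 2. The general setting

### 2.1. Bounds and measures of complexity

Throughout we assume $n\ge2$ and the following condition.

**(A)** The functions $\overline\eta$ and $-\underline\eta$ are nonnegative, nondecreasing and concave on $\{1,\dots,n\}$.

This covers positive multiples of $\sqrt\ell$ and of the scale-calibrated bound $\sqrt\ell\,\big(\sqrt{2\log(en/\ell)}+c\big)$, $c\ge0$, of Dümbgen and Spokoiny (2001). It also covers every Chernoff bound $\inf_{t>0}(c+\ell\psi(t))/t$, where $\psi\ge0$ is the cumulant generating function of a centered score.

Let $\kappa_0(\boldsymbol f):=\#\{i:f_{i+1}\ne f_i\}$ be the number of jumps. For $p\ge1$, let $\kappa_p(\boldsymbol f)$ be the number of sign changes in the sequence $\Delta^p\boldsymbol f$ of $p$-th differences, zeros being ignored. Thus $\kappa_1$ counts the interior local extremes, and $\kappa_2$ counts the inflection points if the design is equidistant. We regard $p$ as fixed and write $p':=\max(p,1)$.

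The bounds are given as a table. Running times count arithmetic operations, comparisons and roundings.

### 2.2. The taut string tree

Fix an integer $K\ge1$ and let $\boldsymbol u\in\{-K,\dots,K\}^n$. For $0\le k\le n$ put $t_k:=k$ and $S_k:=\sum_{i\le k}u_i$. To avoid boundary effects we extend this path horizontally:

$$t_{-1}:=-W,\quad S_{-1}:=0,\qquad t_{n+1}:=n+W,\quad S_{n+1}:=S_n,\qquad W:=4Kn^2.$$

To avoid ties we work with $G_k:=S_k+\delta^{k+2}$ for a small $\delta\in(0,1)$, specified below.

**Segments.** A *segment* is a tuple $N=(a,c,s_a,s_c)$ with integers $-1\le a<c\le n+1$. The sign attached to an index is $0$ for the indices $-1$ and $n+1$, and $\pm1$ otherwise. The segment is a *leaf* if $c=a+1$. For $\lambda\ge0$, let $L_N^\lambda$ be the affine function with

$$L_N^\lambda(t_a)=G_a+\lambda s_a,\qquad L_N^\lambda(t_c)=G_c+\lambda s_c.$$

One may picture a piece of string attached to the upper or lower boundary of a tube of radius $\lambda$. For $a<b<c$ and $w:=(t_b-t_a)/(t_c-t_a)$ we have

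$$L_N^\lambda(t_b)-G_b=e_b+\lambda\bar s_b,$$

where $e_b:=(1-w)G_a+wG_c-G_b$ and $\bar s_b:=(1-w)s_a+ws_c$.

**Splits.** A *split* of $N$ is a pair $\theta=(b,s_b)$ with $a<b<c$ and $s_b=\pm1$ such that $s_a,s_b,s_c$ are not all equal. The last condition is equivalent to $s_b\bar s_b<1$. The split has the *children* $(a,b,s_a,s_b)$ and $(b,c,s_b,s_c)$, and the *radius*

$$r(\theta):=\frac{s_be_b}{1-s_b\bar s_b}. \tag{2}$$

If $r(\theta)>0$, then at $\lambda=r(\theta)$ the line of $N$ passes through $(t_b,G_b+\lambda s_b)$. It therefore coincides with the lines of both children.

The radius is a polynomial in $\delta$. Its constant term depends on $\boldsymbol u$ only through $S_b-S_a$ and $S_c-S_a$. Its other terms are nonzero multiples of $\delta^{a+2},\delta^{b+2},\delta^{c+2}$ and do not depend on $\boldsymbol u$. Only finitely many such polynomials occur. We take $\delta$ so small that each of them, and each nonzero difference of two, has the sign of its lowest nonzero coefficient on all of $(0,\delta]$.

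Then no radius vanishes, and splits with different triples $(a,b,c)$ have different radii. Two radii can be compared in $O(1)$ operations, without computing $\delta$.

**Trees.** A *signed tree* is obtained from the root $(-1,n+1,0,0)$ by splitting repeatedly until only leaves remain. We call it *taut for* $\boldsymbol u$ if the following two conditions hold.

**(T.1)** Every split in the tree has positive radius.

**(T.2)** Whenever a child is split, the radius is smaller than that of the split of its parent.

**Lemma 2.1** *For each $\boldsymbol u\in\{-K,\dots,K\}^n$ there is exactly one taut tree.*

This tree records how the taut string acquires knots as the tube shrinks. That knots are never lost in this process is known from the fused lasso (Friedman et al., 2007). Cho and Fryzlewicz (2011) describe the process as a recursive splitting, with a locating function of the form (2). Their rule for finding a split inspects all data in a segment. The point of Lemma 2.1 is that a proposed tree can be verified by conditions which each involve only three interval sums.

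### 2.3. A characterization of admissible scores

**Theorem 2.2** *A vector $\boldsymbol u\in\{-K,\dots,K\}^n$ is admissible if, and only if,*

$$\underline\eta(c-a)\le S_c-S_a\le\overline\eta(c-a)$$

*for every segment $(a,c,s_a,s_c)$ of its taut tree with $0\le a<c\le n$.*

Thus at most $2n-1$ intervals need to be checked. Any two of them are nested or disjoint, and they do not depend on the bounds. Bernholt and Hofmeister (2006) used convexity to check (1) quickly for a given vector, by reducing it to extreme points of the set of pairs (length, sum). Our proof starts from the same observation and then locates the relevant extreme points in the tree.

## 3. Computation in case of integer scores

### 3.1. A general algorithm

Let $(\oplus,\otimes)$ stand for either $(+,\times)$ or $(\min,+)$, and also for the corresponding matrix operations. For $1\le i\le n$ and integers $v$, let $A_i(v)$ be matrices of compatible formats with at most $M$ rows and columns. We want to compute

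$$\Phi:=\bigoplus_{\boldsymbol u\in\mathbb Z^n\text{ admissible}}A_1(u_1)\otimes\cdots\otimes A_n(u_n). \tag{3}$$

Put $K:=\max\big(1,\lfloor\overline\eta(n)\rfloor,\lfloor-\underline\eta(n)\rfloor\big)$. All interval sums of an admissible integer vector lie in $[-K,K]$.

**The algorithm's principle.** By Section 2, the sum (3) is a sum over trees subject to local conditions. Such sums can be evaluated from the leaves upwards, as in the parsing of context-free grammars (cf. Goodman, 1999).

**Some terminology.** A *label* is a pair $X=(N,v)$ consisting of a segment $N=(a,c,s_a,s_c)$ and an integer $v\in[-K,K]$, subject to

$$\underline\eta(c-a)\le v\le\overline\eta(c-a)\qquad\text{if }0\le a<c\le n.$$

Here $v$ represents $S_c-S_a$. A *split of $X$* consists of a split of $N$, with children $N',N''$, and labels $X'=(N',v')$, $X''=(N'',v'')$ with $v'+v''=v$. These data determine the radius.

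Let $A_0(v)$ and $A_{n+1}(v)$ be the neutral matrix for $\otimes$ if $v=0$, and the neutral matrix for $\oplus$ otherwise.

**Algorithm I: Step 1.** For every label $X$ of a leaf with indices $i-1,i$ and value $v$, set $\Phi(X,\lambda):=A_i(v)$ for all $\lambda\in(0,\infty]$.

**Algorithm I: Step $d=2,\dots,n+2$.** For every label $X$ with $c-a=d$, define

$$\Phi(X,\lambda):=\bigoplus_{\theta:\ 0<r(\theta)<\lambda}\Phi\big(X',r(\theta)\big)\otimes\Phi\big(X'',r(\theta)\big), \tag{4}$$

where $\theta$ runs through the splits of $X$. To represent this function of $\lambda$, sort the splits by radius and store the cumulative $\oplus$-sums. Any value $\Phi(X,\lambda)$ can then be retrieved by bisection.

**Algorithm I: Final step.** Return the $\oplus$-sum of $\Phi(X,\infty)$ over all labels $X$ of the root.

**Theorem 3.1** *Algorithm I computes (3) in $O\big(n^3K^2(M^3+\log(nK))\big)$ operations.*

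The complexities $\kappa_p$ can be encoded by $(\min,+)$-products, which gives the following.

**Corollary 3.2** *Let $E_1,\dots,E_n\subset\mathbb R\times\mathbb Z$ be finite sets, each with at most $m$ distinct first coordinates. Consider all pairs $(\boldsymbol f,\boldsymbol u)$ such that $\boldsymbol u$ is admissible and $(f_i,u_i)\in E_i$ for all $i$. In $O\big(n^3K^2(m^{3p'}+\log(nK))\big)$ operations one can find such a pair with minimal $\kappa_p(\boldsymbol f)$, or establish that there is none.*

### 3.2. An exact solution for Example II

For quantiles the scores are already discrete, and it suffices to consider fitted values among the observations.

**Theorem 3.3** *In Example II let $\beta\in(0,1)$ be a fixed rational number, and let $p\in\{0,1\}$. For arbitrary data and arbitrary bounds satisfying (A), one can find an adequate vector minimizing $\kappa_p$ over all adequate vectors in $\mathbb R^n$, or establish that none exists, in $O(n^8)$ operations. If $\overline\eta(n)-\underline\eta(n)=O(\sqrt{n\log n})$, then $O(n^7\log n)$ operations suffice.*

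For $p=1$ this solves (P).

## 4. The case of real-valued scores

In this section the $R_i$ are differentiable, and $\overline\eta=-\underline\eta=\eta$ with $\eta(1)>0$. Write $R'(\boldsymbol f):=(R_i'(f_i))_{i=1}^n$ and

$$\|\boldsymbol u\|:=\max_{0\le j<k\le n}\frac{\big|\sum_{i=j+1}^ku_i\big|}{\eta(k-j)},\qquad \kappa_p^*(\tau):=\min\big\{\kappa_p(\boldsymbol f):\|R'(\boldsymbol f)\|\le\tau\big\}.$$

Thus $\kappa_1^*(1)$ is the optimal value of (P). We assume that an adequate vector exists. In Example I, $\boldsymbol f=\boldsymbol Y$ is one.

### 4.1. Approximating the scores

For general $R_i$, we count the computation of an endpoint of an interval $\{z:t\le R_i'(z)\le t'\}$ as one operation.

**Theorem 4.1** *Suppose that $p\le1$, or that we are in Example I and $p$ is arbitrary. For any $\varepsilon\in(0,1]$, a number of operations polynomial in $n$ and $1/\varepsilon$ suffices to compute a vector $\hat{\boldsymbol f}$ with*

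$$\|R'(\hat{\boldsymbol f})\|\le1+\varepsilon\qquad\text{and}\qquad\kappa_p(\hat{\boldsymbol f})\le\kappa_p^*(1).$$

### 4.2. An exact solution for Example I

The factor $1+\varepsilon$ can be removed by refining the approximation until it certifies itself. This strategy is familiar from smoothed analysis (Beier and Vöcking, 2006).

**Algorithm II.** For $\varepsilon=1/2,1/4,\dots$, apply Theorem 4.1 twice. Call the result $\boldsymbol f^+$ for the bound $\eta$, and $\boldsymbol f^-$ for the bound $\eta/(1+\varepsilon)$. As soon as $\kappa_p(\boldsymbol f^+)=\kappa_p(\boldsymbol f^-)$, return $\boldsymbol f^-$.

The vector $\boldsymbol f^-$ is always adequate, and

$$\kappa_p^*(1+\varepsilon)\ \le\ \kappa_p(\boldsymbol f^+)\ \le\ \kappa_p^*(1)\ \le\ \kappa_p(\boldsymbol f^-)\ \le\ \kappa_p^*\big(1/(1+\varepsilon)\big). \tag{5}$$

Hence any output of Algorithm II is an exact minimizer. Only its running time is random.

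**Theorem 4.2** *Consider Example I in one of the following situations.*

*(a) $Y_i=\mu_i+\sigma Z_i$ with arbitrary $\boldsymbol\mu\in\mathbb R^n$ and independent standard Gaussian $Z_i$, and $\eta$ is nonrandom with $\eta(1)\le n\sigma$.*

*(b) The data and the bound are arbitrary, and the bound is then multiplied by an independent random factor, uniform on $[1,1+1/n]$.*

*There is a constant $C$, depending only on $p$, such that for every $\gamma\in(0,1)$, with probability at least $1-\gamma$, Algorithm II returns an adequate vector with minimal $\kappa_p$ within $C(n/\gamma)^C$ operations.*

Part (a) requires no smoothness or boundedness of $\boldsymbol\mu$. Part (b) allows for bounds involving an estimated noise level.

### 4.3. A hardness result

Unless P = NP, Theorem 4.1 cannot be strengthened to a general worst-case polynomial algorithm with $\varepsilon=0$.

**Theorem 4.3** *In Example I let $\eta(\ell)=\sqrt\ell$. Given $\boldsymbol Y\in\mathbb Q^n$ and an integer $m$, it is NP-hard to decide whether some adequate vector has at most $m$ jumps.*

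For the number of jumps, then, the exact problem is polynomial for medians and NP-hard for means.

## 5. The choice of the bounds

### 5.1. Exact calibration

Critical values for (1) are usually obtained by simulation, limit theorems or union bounds. Kuriki, Takahashi and Hara (2015) give an exact recursion for scan statistics, whose cost is exponential in the size of the largest window. With $1\times1$ matrices, Algorithm I handles all window sizes at once.

**Theorem 5.1** *(a) For independent integer-valued $u_1,\dots,u_n$ with given distributions, the probability of (1) can be computed exactly in $O(n^3K^2\log(nK))$ operations.*

*(b) In the setting of Theorem 3.3, let $\pi$ be the probability that $(\xi_i-\beta)_{i=1}^n$ is admissible, where the $\xi_i$ are independent Bernoulli variables with mean $\beta$. Then $\pi$ can be computed exactly in polynomial time. For any distributions of the $Y_i$ and any vector $\boldsymbol Q$ of their $\beta$-quantiles, with probability at least $\pi$ the minimizer $\hat{\boldsymbol f}$ exists and satisfies $\kappa_p(\hat{\boldsymbol f})\le\kappa_p(\boldsymbol Q)$.*

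For quantiles, both the calibration and the estimator are therefore exact. For means, the results of Davies, Kovac and Meise (2009, Section 3) on exact minimizers of $\kappa_1$ and $\kappa_2$ now describe estimators with the running time guarantee of Theorem 4.2.

### 5.2. Scope of the results

The exponents in our running times are large, and we have not implemented the algorithms. We also do not know whether Example I with $p\ge1$ can be solved exactly in polynomial time for every input, without the randomness in Theorem 4.2.

Three variants in Dümbgen and Kovac (2009, Section 5.2) are not covered as stated.

- Their criterion may count an interpolated observation with different signs in the upper and lower inequalities. Ours implies theirs, and the two agree for fits which interpolate no observation.
- We do not know whether their binomial quantile bounds are always equivalent to bounds satisfying (A). The corresponding Chernoff bounds satisfy (A), and Theorem 5.1 gives their exact level.
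- For Poisson and binary regression their bounds depend on the fitted values. Theorem 4.1 applies to these losses with bounds depending on the interval length only.

If only dyadic intervals are tested, one can run the recursion (4) on the dyadic tree. Neither radii nor concavity are needed in that case.

## 6. Proofs

**Proof of Lemma 2.1.** Say that $N=(a,c,s_a,s_c)$ *fits at* $\lambda\ge0$ if $|L_N^\lambda(t_b)-G_b|\le\lambda$ for all $a<b<c$. A leaf fits at every $\lambda$, and we set $r^*(N):=0$ for leaves.

For any other segment, fitting means that $s(e_b+\lambda\bar s_b)\le\lambda$ for all $a<b<c$ and $s=\pm1$. If $(b,s)$ is a split, this inequality is equivalent to $\lambda\ge r(b,s)$. Otherwise $s\bar s_b=1$, and the inequality does not involve $\lambda$. Moreover, $N$ does not fit at $0$, because $e_b\ne0$.

Consequently, if $N$ fits at some $\lambda$, then it fits exactly on $[r^*(N),\infty)$, where $r^*(N)>0$ is the largest radius of its splits. The maximizing split is unique. Indeed, different indices $b$ give different radii, and for a fixed $b$ at most one sign gives a positive radius.

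At $\lambda=r(\theta)>0$ the lines of a segment and its children coincide. Hence

$$N\text{ fits at }r(\theta)\quad\Longleftrightarrow\quad\text{both children of the split }\theta\text{ fit at }r(\theta). \tag{6}$$

For existence, note that the root fits at all large $\lambda$, since there $\bar s_b=0$. Apply its maximizing split. By (6), both children fit at $r^*(\text{root})$, so their values $r^*$ are no larger. They are strictly smaller, because different triples have different radii. Continuing recursively yields a taut tree.

For uniqueness, take any taut tree. We show by induction from the leaves that each inner segment $N$ fits at the radius $r(\theta)$ of its split, and that $r(\theta)=r^*(N)$. By the induction hypothesis and (T.1–2), both children fit at $r(\theta)$. By (6), so does $N$, whence $r(\theta)\ge r^*(N)$. The reverse inequality holds by definition. So every segment is split by its unique maximizing split, and this determines the tree. □

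**Proof of Theorem 2.2.** Necessity is trivial. We prove sufficiency in three steps.

*Step 1: the strings.* For $\lambda>0$, carry out exactly those splits of the taut tree whose radius exceeds $\lambda$. This is possible by (T.2). The resulting segments partition $[t_{-1},t_{n+1}]$, and by the preceding proof each of them fits at $\lambda$. Their lines join to a continuous, piecewise affine function $F^\lambda$ with

$$|F^\lambda(t_k)-G_k|\le\lambda\qquad\text{for all }k. \tag{7}$$

The values $F^\lambda(t_k)$ are continuous in $\lambda$, since a split does not change the function at its own radius.

Consider a split $(b,s_b)$ in the tree, with radius $r$. Let $D(\lambda)$ be $s_b$ times the right slope minus the left slope of $F^\lambda$ at $t_b$. Then $D$ is continuous and $D(r)=0$. If $\lambda<r$ is not a radius in the tree, and $a<b<c$ are the adjacent segment endpoints of $F^\lambda$, then

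$$D'(\lambda)=-\frac{1-s_bs_c}{t_c-t_b}-\frac{1-s_as_b}{t_b-t_a}\le0.$$

For $\lambda$ just below $r$, the indices $a,c$ are the endpoints of the segment being split. Then $s_a,s_b,s_c$ are not all equal, so the inequality is strict. Hence $D(\lambda)>0$ for $0<\lambda<r$. In words:

$$\text{the slope of }F^\lambda\text{ increases strictly at knots with sign }+1\text{ and decreases strictly at knots with sign }-1. \tag{8}$$

*Step 2: linear criteria.* We claim that for each $\alpha\ge0$, the maximum of

$$H_\alpha(j,k):=S_k-S_j-\alpha(k-j),\qquad0\le j<k\le n,$$

is attained at the endpoints of a segment of the tree.

The sums are integers and the lengths differ by less than $n$. So a maximizer of $H_{1/n}$ has the largest sum and, subject to this, the smallest length. It then maximizes $H_\alpha$ for every $\alpha\in[0,1/n]$. We may therefore assume $\alpha\ge1/n$.

If $\max H_\alpha\le0$, then all $u_i-\alpha$ are nonpositive, and the maximum is attained at a leaf. Otherwise define $\tilde H_\alpha$ like $H_\alpha$, with $G$ in place of $S$. The tree does not change when $\delta$ is decreased. So we may assume that every maximizer of $\tilde H_\alpha$ maximizes $H_\alpha$, and that

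$$\lambda:=\tfrac12\max\tilde H_\alpha>0.$$

For a maximizer $(j,k)$ of $\tilde H_\alpha$, inequality (7) gives

$$F^\lambda(k)-F^\lambda(j)\ge G_k-G_j-2\lambda=\alpha(k-j).$$

Thus a segment $(a,c,s_a,s_c)$ of $F^\lambda$ with the largest slope has slope at least $\alpha$.

Any two values of $G$ differ by at most $nK+1$, and $\lambda\le(nK+1)/2$. A segment with $a=-1$ or $c=n+1$ therefore has slope at most $3nK/W<1/n$. It follows that $0\le a<c\le n$. By (8) and maximality of the slope, $s_a=+1$ and $s_c=-1$. Hence

$$\frac{G_c-G_a-2\lambda}{c-a}\ge\alpha,$$

that is, $\tilde H_\alpha(a,c)\ge2\lambda$. So $(a,c)$ is a maximizer, as claimed.

*Step 3: concave bounds.* Suppose that $S_k-S_j>\overline\eta(k-j)$ for some $0\le j<k\le n$. By (A) there are $\alpha\ge0$ and $\alpha_0\in\mathbb R$ with $\overline\eta(\ell)\le\alpha_0+\alpha\ell$ for $1\le\ell\le n$, and equality for $\ell=k-j$. Then $\max H_\alpha>\alpha_0$. By Step 2, some segment of the tree with $0\le a<c\le n$ satisfies

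$$S_c-S_a>\alpha_0+\alpha(c-a)\ge\overline\eta(c-a).$$

For the lower bounds, reverse the signs of $S$, $G$ and all $s_b$. This leaves the radii unchanged, and the same argument applies with $-\underline\eta$ in place of $\overline\eta$. □

**Proof of Theorem 3.1.** Consider trees of labels with root $X$ which satisfy (T.1–2) and whose first split, if any, has radius less than $\lambda$. By distributivity and induction on $c-a$, the matrix $\Phi(X,\lambda)$ is the $\oplus$-sum over these trees of the ordered product of the leaf matrices.

In the final sum, a tree contributes only if its two outer leaves have value $0$. Its other leaf values form a vector $\boldsymbol u\in\{-K,\dots,K\}^n$, and every label then has the value $S_c-S_a$. The underlying signed tree is taut for $\boldsymbol u$. By Lemma 2.1, each $\boldsymbol u$ arises at most once. By Theorem 2.2 and the definition of labels, it arises only if it is admissible.

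Conversely, if $\boldsymbol u$ is admissible, then every segment of its taut tree forms a label together with $S_c-S_a$. So $\boldsymbol u$ does arise, and the output equals (3).

There are $O(n^2K)$ labels, each with $O(nK)$ splits. Each split costs one matrix product, one matrix sum and $O(\log(nK))$ comparisons for sorting and retrieval. □

**Proof of Corollary 3.2.** Define the state after step $i$ to consist of the last $\min(i,p')$ values among $f_1,\dots,f_i$. For $p\ge1$, include also the last nonzero sign in $\Delta^p(f_1,\dots,f_i)$, or $0$ if there is none. There is one initial state, and there are at most $3m^{p'}$ states at each step.

Appending a value $z$ determines the next state and the increase of $\kappa_p$, which is $0$ or $1$. Let this increase be the corresponding entry of $A_i(v)$ if $(z,v)\in E_i$, and let all other entries be $\infty$. For $(\oplus,\otimes)=(\min,+)$, the smallest entry of (3) is the required minimum, with $\infty$ indicating infeasibility. A minimizer is recovered by tracing back through (4). □

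**Proof of Theorem 3.3.** The score $1-\beta$ is available at $i$ exactly if $f_i\ge Y_i$, and the score $-\beta$ exactly if $f_i\le Y_i$. Let $\varphi:\mathbb R\to\{Y_1,\dots,Y_n\}$ be nondecreasing with $\varphi(Y_i)=Y_i$ for all $i$. Replacing each $f_i$ by $\varphi(f_i)$ preserves these inequalities. Each increment of $\boldsymbol f$ keeps its sign or becomes zero, so neither $\kappa_0$ nor $\kappa_1$ increases. Hence it suffices to consider $f_i\in\{Y_1,\dots,Y_n\}$.

Truncating the bounds at $\pm n$ affects neither (A) nor adequacy. Now multiply scores and bounds by the denominator of $\beta$, and apply Corollary 3.2 with $m=n$. The cost is $O(n^6K^2)$. Here $K=O(n)$ in general, and $K=O(\sqrt{n\log n})$ under the additional assumption. □

**Proof of Theorem 4.1.** By rescaling we may assume $\eta(1)=1$. Replacing $\eta(\ell)$ by $\min(\eta(\ell),\ell)$ changes neither (A) nor the norm, so we may also assume $1\le\eta\le n$. Let $\boldsymbol f$ be adequate with $\kappa_p(\boldsymbol f)=\kappa_p^*(1)$.

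*The case $p\le1$.* Put $h:=\varepsilon/(n+1)$. For integers $v$ with $|v|\le1/h+1$, let

$$J_i(v):=\{z:|R_i'(z)-hv|\le h\}.$$

These sets are closed intervals, possibly empty or unbounded. Let $\Omega$ consist of $0$ and all their finite endpoints. Apply Corollary 3.2 with

$$E_i:=\{(z,v):z\in\Omega\cap J_i(v)\}$$

and the bounds $\pm(\eta/h+1)$. Both $m$ and $K$ are $O(n/h)$. Any feasible pair $(\hat{\boldsymbol f},\hat{\boldsymbol v})$ satisfies

$$\Big|\sum_{i=j+1}^kR_i'(\hat f_i)\Big|\le\eta(k-j)+h+nh\le(1+\varepsilon)\,\eta(k-j).$$

It remains to exhibit a feasible pair of complexity at most $\kappa_p(\boldsymbol f)$. Let $S_k$ be the partial sums of $R'(\boldsymbol f)$, and put $v_i:=\lfloor S_i/h\rfloor-\lfloor S_{i-1}/h\rfloor$. Then $\boldsymbol v$ satisfies the bounds $\pm(\eta/h+1)$, and $f_i\in J_i(v_i)$. A nondecreasing map $\varphi:\mathbb R\to\Omega$ which fixes $\Omega$ maps each $J_i(v)$ into itself. As in the previous proof, it does not increase $\kappa_p$. So $\big((\varphi(f_i))_i,\boldsymbol v\big)$ is such a pair.

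*Example I with $p\ge2$.* Put $h:=\varepsilon/\big(n((2n)^p+1)\big)$. Apply Corollary 3.2 with

$$E_i:=\{(Y_i+hv,v):v\in\mathbb Z,\ |v|\le2/h\}$$

and the bounds $\pm(1+\varepsilon)\eta/h$. The cost is polynomial, and every feasible fit has residual norm at most $1+\varepsilon$.

Choose signs $\omega_i=\pm1$ which agree with the nonzero signs of $\Delta^p\boldsymbol f$ and have $\kappa_p(\boldsymbol f)$ sign changes. Define $\boldsymbol g$ by $g_i=0$ for $i\le p$ and $\Delta^p\boldsymbol g=2^ph\boldsymbol\omega$. Then $|g_i|\le(2n)^ph$. Let

$$v_i:=\lfloor(f_i+g_i-Y_i)/h\rfloor,\qquad\tilde{\boldsymbol f}:=\boldsymbol Y+h\boldsymbol v.$$

The rounding changes each $p$-th difference by less than $2^ph$. So $\Delta^p\tilde{\boldsymbol f}$ has the signs $\boldsymbol\omega$, and $\kappa_p(\tilde{\boldsymbol f})=\kappa_p(\boldsymbol f)$. Finally $|\tilde f_i-f_i|\le\varepsilon/n$, so $(\tilde{\boldsymbol f},\boldsymbol v)$ is feasible. □

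**Proof of Theorem 4.2.** By (5), the algorithm stops at the latest in round $\varepsilon$ unless

$$\kappa_p^*\big(1/(1+\varepsilon)\big)>\kappa_p^*(1+\varepsilon). \tag{9}$$

In view of Theorem 4.1, it suffices to show that (9) has probability at most $\gamma$ as soon as $1/\varepsilon$ exceeds a suitable polynomial in $n/\gamma$.

(a) Write $\kappa_p^*(\tau,\boldsymbol Y)$ to display the data. We first reduce to a mean vector of polynomial size. Put

$$z:=\sqrt{2\log(4n/\gamma)},\qquad B:=2^{p'}\big(\sigma z+3\eta(1)\big).$$

Let $\tilde{\boldsymbol\mu}$ be the vector whose first $p'$ components vanish and whose $p'$-th differences are those of $\boldsymbol\mu$, truncated to $[-B,B]$. Its Euclidean norm satisfies

$$|\tilde{\boldsymbol\mu}|/\sigma\le n^{p'+1/2}\,2^{p'}(z+3n). \tag{10}$$

Set $\tilde{\boldsymbol Y}:=\tilde{\boldsymbol\mu}+\sigma\boldsymbol Z$. With probability at least $1-\gamma/2$ we have $\max_i|Z_i|\le z$. On that event, for every $\boldsymbol u$ with $\|\boldsymbol u\|\le2$, all components of $\Delta^{p'}(\sigma\boldsymbol Z+\boldsymbol u)$ have modulus less than $B$. So $\Delta^{p'}(\boldsymbol Y+\boldsymbol u)$ and $\Delta^{p'}(\tilde{\boldsymbol Y}+\boldsymbol u)$ have the same signs. Therefore $\kappa_p^*(\tau,\boldsymbol Y)=\kappa_p^*(\tau,\tilde{\boldsymbol Y})$ for all $\tau\le2$.

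Since $\kappa_p$ is scale invariant, $\kappa_p^*(\tau,\tilde{\boldsymbol Y})=\kappa_p^*(1,\tilde{\boldsymbol Y}/\tau)$. This quantity is nonincreasing in $\tau$ and takes values in $\{0,\dots,n\}$. With $\zeta:=(1+\varepsilon)^2$, the probability of (9) for the data $\tilde{\boldsymbol Y}$ is thus at most

$$\mathbb E\,\kappa_p^*\big(1,(1+\varepsilon)\tilde{\boldsymbol Y}\big)-\mathbb E\,\kappa_p^*\big(1,\tilde{\boldsymbol Y}/(1+\varepsilon)\big)\ \le\ n\,d_{\mathrm{TV}}\big(\mathcal L(\zeta\tilde{\boldsymbol Y}),\mathcal L(\tilde{\boldsymbol Y})\big).$$

The Kullback–Leibler divergence of the first of these Gaussian laws from the second is

$$\frac n2\big(\zeta^2-1-2\log\zeta\big)+\frac{(\zeta-1)^2|\tilde{\boldsymbol\mu}|^2}{2\sigma^2}\ \le\ (\zeta-1)^2\big(n+|\tilde{\boldsymbol\mu}|^2/\sigma^2\big).$$

By Pinsker's inequality and $\zeta-1\le3\varepsilon$, the probability of (9) for the data $\boldsymbol Y$ is at most

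$$\gamma/2+3\varepsilon n\big(n+|\tilde{\boldsymbol\mu}|^2/\sigma^2\big)^{1/2}.$$

Together with (10), this proves the claim.

(b) Let $\kappa_p^*$ refer to the bound before multiplication, and let $\tau$ be the random factor. The event corresponding to (9) requires a jump point of $\kappa_p^*$ in $[\tau/(1+\varepsilon),\tau(1+\varepsilon)]$, and hence within distance $2\varepsilon$ of $\tau$. There are at most $n$ jump points, so the probability is at most $4\varepsilon n^2$. □

**Proof of Theorem 4.3.** We reduce from PARTITION, which is NP-complete (Karp, 1972). After rescaling, we are given positive rationals $w_1,\dots,w_m$ with sum $1/2$, and must decide whether some subset has sum $1/4$. Put

$$c_j:=w_1+\dots+w_j,\quad c_0:=0,\qquad q:=2m+10,\qquad T:=q^2,\qquad n:=36T.$$

Starting at index $35T/2+1$, place the following $3m+2\le T$ observations, called the *core*:

$$c_0+1,\ \ [c_0-1,\ c_0,\ c_1+1],\ \ \dots,\ \ [c_{m-1}-1,\ c_{m-1},\ c_m+1],\ \ c_m-1.$$

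The $m$ brackets only indicate a grouping. Set $Y_i:=c_0-y_i$ to the left of the core and $Y_i:=c_m-y_i$ to its right, where

$$y_i:=\begin{cases}-1/(4q)&\text{if }i\le16T\text{ or }i>20T,\\ (q-1/8)/T&\text{if }16T<i\le17T\text{ or }19T<i\le20T,\\ 0&\text{otherwise.}\end{cases}$$

Let $\boldsymbol f$ be adequate with at most $m$ jumps. Since $|f_i-Y_i|\le1$, it cannot be constant on a bracket. So it has exactly one jump within each bracket, and no other jump. It is then constant on each adjacent pair $c_j+1,\ c_j-1$, which forces the value $c_j$ there.

The scores $f_i-Y_i$ therefore equal $y_i$ outside the core. In the core they read

$$-1,\ 1,\ z_1,\ -1,\ 1,\ z_2,\ \dots,\ z_m,\ -1,\ 1\qquad\text{with }z_j\in\{0,w_j\}.$$

Let $S_k$ be the partial sums of the scores, and put $s:=\sum_jz_j$. Adequacy requires

$$S_{20T}-S_{16T}=2q-\tfrac14+s\le2q\qquad\text{and}\qquad S_n=-6q-\tfrac14+s\ge-6q.$$

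Hence $s=1/4$.

Conversely, any choice of the $z_j$ with $s=1/4$ defines such a vector $\boldsymbol f$ with $m$ jumps. We verify that it is adequate. Let

$$V:=\{0,16T,17T,19T,20T,36T\}\cup\{35T/2,\dots,35T/2+3m+2\}.$$

The path $S$ is affine between consecutive points of $V$. On one such piece, (1) follows from the inequality for its endpoints. On the product of two different pieces, $|S_k-S_j|-\sqrt{k-j}$ is convex in $(j,k)$. So only pairs in $V$ need to be checked.

At $0,16T,20T,36T$ the path takes the values $0,-4q,-2q,-6q$, and all pairs among these four points satisfy (1). On $[17T,19T]$ the path stays in $[-3q-9/8,\,-3q+1/8]$. Three cases remain.

- Both points lie in $[17T,19T]$. The difference is at most $5/4<\sqrt2$, and it is at most $1$ for neighbours.
- One point lies in $[17T,19T]$ and the other is $0$ or $36T$. The difference is at most $3q+2\le\sqrt{17T}$.
- One point lies in $V\cap[17T,19T]$ and the other is $16T$ or $20T$. Either the distance is $T$ and the difference is $q-1/8$, or the distance is at least $3T/2$ and the difference is at most $q+2\le\sqrt{3T/2}$.

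Thus $\boldsymbol f$ is adequate. The construction has polynomial size. □

**Proof of Theorem 5.1.** For (a), apply Theorem 3.1 with $(+,\times)$ and $A_i(v):=\mathbb P(u_i=v)$.

For (b), truncate and rescale as in the proof of Theorem 3.3, so that (a) yields $\pi$ with $K=O(n)$. The probabilities occurring in (4) are rationals with $O(n)$ bits.

Let $F_i$ be the distribution function of $Y_i$. We may write $Y_i=F_i^{-1}(U_i)$ with independent uniform variables $U_i$, and put $\xi_i:=1\{U_i\le\beta\}$. Since $F_i(Q_i-)\le\beta\le F_i(Q_i)$,

$$1\{Y_i<Q_i\}\le\xi_i\le1\{Y_i\le Q_i\}.$$

This is the coupling used by Dümbgen and Kovac (2009, Section 5.1). It shows that $(\xi_i-\beta)_{i=1}^n$ is a score vector of $\boldsymbol Q$. Hence $\boldsymbol Q$ is adequate with probability at least $\pi$. On that event $\hat{\boldsymbol f}$ exists, and $\kappa_p(\hat{\boldsymbol f})\le\kappa_p(\boldsymbol Q)$ by minimality. □
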